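# Counting the Outcomes of Government Intervention in Interbank Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many different sets of defaulting banks a government can bring about by dividing a budget $M$ among $k$ core banks, in the model of equity infusions and bank runs of Minca and Sulem (2014). The answer can exceed $2^k$, because money paid into a bank that fails anyway reaches its creditors. In the worst case, two core banks already give exponentially many outcomes and make the optimal loss NP-hard to approximate. Now let the cash holdings be independent with hazard rates at most $\lambda$, and suppose that no group of banks owes all its debt to its own members. We prove that the expected number of outcomes is at most
$$\sum_{j=0}^k\binom kj\frac{(\lambda M)^j}{j!}\le e^{2\sqrt{k\lambda M}},$$
whatever the size and shape of the network. The polynomial on the left is the best possible bound. It also bounds the factor by which observing the cash holdings raises the probability of reaching a given target. If moreover the outflow schedule is convex and each bank can cover its largest run by a fire sale, an exact optimal infusion for $n$ banks is found by solving $O(n^2e^{2\sqrt{ek\lambda M}})$ convex programs in expectation.

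Keywords: Systemic risk, Bank runs, Financial networks, Optimal intervention, Smoothed analysis.

# 1 Introduction

A government that recapitalizes a banking system is also choosing which banks fail. Network models make this choice explicit. In the clearing model of Eisenberg and Noe (2001), payments respond continuously to an infusion. With the default costs of Rogers and Veraart (2013) they jump, and the choice becomes combinatorial. Minca and Sulem (2014) add runs by short term creditors and restrict infusions to a set of $k$ *core banks*. They propose to solve one convex problem for each of the $2^k$ subsets of the core.

Later work shows that optimal bailouts are NP-hard when the number of eligible banks grows, see Egressy and Wattenhofer (2021), Klages-Mundt and Minca (2022), and Jackson and Pernoud (2024). Randomness has been used to obtain approximate policies. Klages-Mundt and Minca (2022) approximate the best policy chosen before random failure thresholds are drawn. Dasaratha et al. (2024) treat large stochastic block models.

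We study the set of choices itself. How many different default sets can the government bring about? Does a small core keep this number small? How much does the government gain by seeing the balance sheets before it chooses? To our knowledge, the attainable default sets have not been counted before.

Subsets of the core do not describe all the choices. A core bank that fails passes its infusion to its creditors, and this may be the only way to save an ineligible bank. Such infusions can be optimal (Example 5), contrary to Proposition 6 of Minca and Sulem (2014). Once they are taken into account, a small core gives no protection in the worst case. With two core banks there can be $2^{n/2-1}$ attainable default sets among $n$ banks, and the optimal loss is NP-hard to approximate (Theorem 14).

Our main result (Theorem 7) shows that this complexity does not survive noise. Suppose that the cash holdings are independent with hazard rates at most $\lambda$, and that no group of banks owes all its debt to its own members. The government observes the cash holdings before acting. The expected number of attainable default sets is then at most
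$$\Lambda_k(\lambda M),\qquad\text{where}\qquad \Lambda_k(x):=\sum_{j=0}^k\binom kj\frac{x^j}{j!}$$
is the $k$-th Laguerre polynomial evaluated at $-x$. The number of banks, the liabilities, the fire-sale price and the severity of runs do not enter. The bound cannot be improved (Proposition 9), and it is approached by networks in which each core bank has its own creditors and there are no other links. Thus cycles, long cascades and runs do not raise the largest possible expected number of choices.

Two consequences follow. First, observing the cash holdings multiplies the probability of reaching any given family of default sets by at most $\Lambda_k(\lambda M)$ (Corollary 8). Second, under a convexity assumption on runs, an exact optimum is found with $O(n^2\Lambda_k(e\lambda M))$ convex programs in expectation (Theorem 13). This number is polynomial in $n$ when $k$ is fixed and $\lambda M$ is polynomial in $n$. It is $n^22^{O(\sqrt k)}$ when $\lambda M$ is bounded.

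Perturbing an arbitrary instance is the idea of smoothed analysis, due to Spielman and Teng (2004). The closest counting results that we know are those of Beier and Vöcking (2004) for Pareto-optimal knapsack solutions and of Hanin and Rolnick (2019) for activation patterns of neural networks. Their bounds grow with the number of items or neurons. Ours is free of $n$ because money is conserved: a unit of infusion may cross many failed banks, but solvent banks absorb at most one unit in total. The matrix describing this flow is familiar from Demange (2018) and from Glasserman and Young (2015), who give network-independent bounds on the probability of contagion. The new ingredient is a covering inequality (Lemma 6) that turns conservation into a count.

Section 2 recalls the model and characterizes the default set. Section 3 contains the count, the algorithm and the worst case. Two longer proofs are in the appendix.

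# 2 The model

The model is that of Minca and Sulem (2014). References to their numbered statements follow the version hal-00916695v2.

## 2.1 Balance sheets and runs

Bank $i\in[n]$ holds cash $\gamma_i\ge0$ and a quantity $y_i\ge0$ of an illiquid asset. This asset has fundamental price $1$ and fire-sale price $p\in(0,1]$. The bank has stable debt $\ell_i$, of which a fraction $\pi_{ij}$ is owed to bank $j$, with $\sum_j\pi_{ij}\le1$. It also has unstable debt $s_i$, owed to outside creditors. We write
$$D_i:=\ell_i+s_i>0,\qquad Q_{ij}:=\ell_j\pi_{ji}/D_j .$$
Thus $Q_{ij}$ is the share of the payments of $j$ that goes to $i$, and the columns of $Q$ sum to at most one.

When the asset-to-debt ratio of a bank is $x\ge1$, a fraction $g(x)\in[0,1]$ of its unstable debt is withdrawn. The **dead-weight loss** of bank $i$ with ratio $x$ and cash $z$ is
$$\delta_i(x,z):=\begin{cases}(1-p)\left(\dfrac{(s_ig(x)-z)^+}{p}\wedge y_i\right)&\text{if }x\ge1,\\[2mm](1-p)y_i&\text{if }x<1.\end{cases}$$
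The following assumption is in force throughout.

**Assumption 1.** *The outflow schedule $g$ is continuous and non-increasing. No nonempty group of banks owes all its debt to its own members; equivalently, the spectral radius of $Q$ is less than one.*

In particular, $\delta_i$ is non-increasing in both arguments.

## 2.2 Equilibrium with infusions

Let $\mathcal C\subseteq[n]$ be the set of core banks and $k=|\mathcal C|$. The admissible strategies form the simplex
$$\mathcal A_M:=\{\xi\in\mathbb R_+^{\mathcal C}: |\xi|\le M\},$$
where $|\xi|=\sum_i\xi_i$. We set $\xi_i=0$ outside the core. The equilibrium ratios $R(\xi)$ are the largest fixed point of the monotone bounded map
$$\Phi(x,\xi)_i:=\frac{y_i-\delta_i(x_i,\gamma_i+\xi_i)+\gamma_i+\xi_i+\sum_j\ell_j\pi_{ji}(x_j\wedge1)}{D_i}.$$
By Tarski's theorem this fixed point exists, and
$$0\le x\le\Phi(x,\xi)\quad\Longrightarrow\quad x\le R(\xi).\tag{1}$$

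**Definition 1.** The **default set** of $\xi$ is $F(\xi):=\{i:R_i(\xi)<1\}$. The family of **attainable default sets** is $\mathcal F_M:=\{F(\xi):\xi\in\mathcal A_M\}$.

## 2.3 Default cascades

The effect of runs on solvency is summarized by the function
$$H_i(z):=y_i+z-\min_{x\ge1}\{D_ix+\delta_i(x,z)\},\qquad z\in\mathbb R .$$
It is continuous and satisfies
$$H_i(z+u)\ge H_i(z)+u\quad(u\ge0),\qquad H_i(z)\ge py_i+z-D_i.\tag{2}$$

For $F\subseteq[n]$ and a cash vector $z$, let $P^F(z)$ be the payments when exactly the banks in $F$ are liquidated. They solve
$$P_i=py_i+z_i+(QP)_i\quad(i\in F),\qquad P_i=D_i\quad(i\notin F).\tag{3}$$
Since $(I-Q_{FF})^{-1}=\sum_{r\ge0}Q_{FF}^r\ge0$, the solution is unique and obeys a *comparison principle*. A vector satisfying (3) with $\le$ in place of $=$ lies below $P^F(z)$, and one satisfying it with $\ge$ lies above.

The **margin** of a bank $i\notin F$ is
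$$T_i^F(z):=H_i(z_i)+(QP^F(z))_i .$$
It depends only on $z_i$ and $z_F$, and is non-decreasing in them. More precisely,
$$T_i^F(z+v)=H_i(z_i+v_i)+(QP^F(z))_i+(A^Fv_F)_i,\qquad A^F:=Q_{F^cF}(I-Q_{FF})^{-1}.\tag{4}$$
Because $\mathbf 1^\top Q_{F^cF}\le\mathbf 1^\top(I-Q_{FF})$, *the columns of $A^F$ sum to at most one*. This is the conservation of money. The series for the inverse also gives
$$0\le A^{F'}_{ij}\le A^F_{ij}\qquad\text{for } j\in F'\subseteq F,\ i\notin F.\tag{5}$$

**Definition 2.** A set $F$ is a **cascade at $z$** if it can be listed as $i_1,\dots,i_r$ so that $T_{i_t}^{F_{t-1}}(z)<0$ for all $t$, where $F_t:=\{i_1,\dots,i_t\}$.

This property depends only on $z_F$, and it persists when $z$ decreases. The next lemma adapts the fictitious default algorithm of Eisenberg and Noe (2001) and Rogers and Veraart (2013) to runs.

**Lemma 3.** *Let $z=\gamma+\xi$.*

*(i) If $F$ is a cascade at $z$ and $F'\subseteq F$, then $T_i^F(z)\le T_i^{F'}(z)$ for all $i\notin F$.*

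*(ii) $F(\xi)=F$ if and only if $F$ is a cascade at $z$ and $T_i^F(z)\ge0$ for all $i\notin F$.*

*Proof.* We omit the argument $z$. If $T_i^F<0$, then (2) gives $py_i+z_i+(QP^F)_i<D_i$. So $P^F$ satisfies the system for $F\cup\{i\}$ with $\ge$, and $P^{F\cup\{i\}}\le P^F$. By induction, $P^F\le D$ for every cascade $F$. Then $P^F$ satisfies the system for any $F'\subseteq F$ with $\le$. Hence $P^F\le P^{F'}$, which proves (i).

Let $P_i^*:=D_i(R_i(\xi)\wedge1)$. If $F\subseteq F(\xi)$, then $P^*$ satisfies (3) with $\le$, so $P^*\le P^F$. For $i\notin F(\xi)$, taking $x=R_i(\xi)$ in the definition of $H_i$ gives
$$T_i^F\ge H_i(z_i)+(QP^*)_i\ge0 .$$
By induction, every cascade is contained in $F(\xi)$.

Suppose that $F$ is a cascade and that all margins outside $F$ are nonnegative. Put $x_i=P_i^F/D_i\in[0,1]$ for $i\in F$. For $i\notin F$, let $x_i\ge1$ attain the minimum in $H_i(z_i)$. Then $x\le\Phi(x,\xi)$, so (1) gives $F(\xi)\subseteq F$. Thus $F=F(\xi)$.

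Finally, start from the empty set and add banks with negative margin, one at a time, until none remains. The resulting set has both properties in (ii), so it is $F(\xi)$. □

# 3 The government's choices

## 3.1 Problem statement

Let $d\ge0$ be the preferred dividend rate, which is also the government's outside return. The equilibrium dead-weight loss of bank $i$ and its capital net of the government's claim are
$$\Delta_i(\xi):=\delta_i(R_i(\xi),\gamma_i+\xi_i),\qquad C_i(\xi):=(R_i(\xi)-1)D_i-(1+d)\xi_i .$$

**Problem 4.** *Minimize over $\xi\in\mathcal A_M$ the total loss*
$$L(\xi):=\sum_{i}\big(\Delta_i(\xi)+d\xi_i+C_i(\xi)^-\big).$$

This is the loss (12) of Minca and Sulem (2014), with the sign in its last term read as in their (8) and (20). Their terms for the losses of creditors and of the government add up to $C_i^-$, whether or not $i$ is solvent.

**Example 5.** Take $p=1/2$, $d=1/10$, $M=1$, no cash and no unstable debt. Bank 1 is the only core bank. It has no assets and owes $10$ to bank 2. Bank 2 has $y_2=100$ and owes $101$ to outside creditors. If $\xi_1<1$, bank 2 fails and $L\ge50$. If $\xi_1=1$, bank 2 survives and $L=10.2$. The unique optimum therefore gives the whole budget to a bank that fails.

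Proposition 6 of Minca and Sulem (2014) excludes such infusions, but its proof overlooks that the creditors of a failed bank may be other banks. Their enumeration of subsets of the core covers only strategies in which every recipient stays solvent. For Problem 4, the relevant family is $\mathcal F_M$.

## 3.2 The number of attainable default sets

All data other than the cash holdings remain arbitrary and fixed.

**Assumption 2.** *The cash holdings $\gamma_1,\dots,\gamma_n$ are independent with hazard rates at most $\lambda>0$, that is,*
$$\mathbb P(\gamma_i\ge t-u)\le e^{\lambda u}\,\mathbb P(\gamma_i\ge t)\qquad\text{for all }t\in\mathbb R,\ u\ge0.\tag{6}$$

For example, each $\gamma_i$ may be any nonnegative number plus an exponential variable of mean at least $1/\lambda$. Lognormal and Pareto laws also have bounded hazard rates. The product $\lambda M$ is the budget measured in units of the noise. Events such as $\{F\in\mathcal F_M\}$ are projections of Borel sets, so they are measurable once the probability space is completed.

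On $\mathbb R_+^{\mathcal C}$ we use the product measure
$$\nu:=(\mathrm{Dirac}_0+\lambda\,dt)^{\otimes k}.$$
The strategies with a given set of $j$ recipients form a simplex of volume $M^j/j!$. Hence $\nu(\mathcal A_M)=\Lambda_k(\lambda M)$. Using $\binom kj\le k^j/j!$, we also have
$$\Lambda_k(x)\le\min\big\{(1+x)^k,\ e^{2\sqrt{kx}}\big\}.$$

A *down-set* is a bounded Borel set $K\subseteq\mathbb R_+^{\mathcal C}$ such that $0\le\xi'\le\xi\in K$ implies $\xi'\in K$.

**Lemma 6.** *Suppose that Assumption 2 holds. Fix $F\subseteq[n]$, numbers $h_j\in[-\infty,\infty)$ for $j\notin F$, and a nonnegative $F^c\times F$ matrix $A$ whose columns sum to at most one. For $\xi\in\mathbb R_+^{\mathcal C}$, let*
$$E_\xi:=\{H_j(\gamma_j+\xi_j)+(A\xi_F)_j\ge h_j\ \text{ for all } j\notin F\}.$$
*Then:*

*(i) $\mathbb P(E_{\xi+v})\le e^{\lambda|v|}\,\mathbb P(E_\xi)$ for all $v\in\mathbb R_+^{\mathcal C}$.*

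*(ii) For every down-set $K$,*
$$\mathbb P\Big(\bigcup_{\xi\in K}E_\xi\Big)\le\int_K\mathbb P(E_\xi)\,\nu(d\xi).$$

We prove the lemma in Appendix A. The measure $\nu$ does not depend on $F$, $h$ or $A$, which allows us to sum over all default sets.

**Theorem 7.** *Under Assumptions 1 and 2, for every $F\subseteq[n]$,*
$$\mathbb P(F\in\mathcal F_M)\le\int_{\mathcal A_M}\mathbb P(F(\xi)=F)\,\nu(d\xi).\tag{7}$$
*Consequently,*
$$\mathbb E|\mathcal F_M|\le\Lambda_k(\lambda M)\le e^{2\sqrt{k\lambda M}}.$$

*Proof.* Fix $F$ and condition on $\gamma_F$. This determines the down-set
$$K:=\{\xi\in\mathcal A_M: F\text{ is a cascade at }\gamma+\xi\}$$
and the numbers $h_j:=-(QP^F(\gamma))_j$ for $j\notin F$. It does not change the law of the other cash holdings. Define $E_\xi$ as in Lemma 6, with $A=A^F$.

By Lemma 3(ii) and (4), a strategy $\xi\in\mathcal A_M$ has default set $F$ exactly when $\xi\in K$ and $E_\xi$ occurs. Lemma 6(ii) therefore gives
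$$\mathbb P(F\in\mathcal F_M\mid\gamma_F)\le\int_K\mathbb P(E_\xi\mid\gamma_F)\,\nu(d\xi)=\int_{\mathcal A_M}\mathbb P(F(\xi)=F\mid\gamma_F)\,\nu(d\xi).$$
Taking expectations proves (7). Now sum over $F$. For each $\xi$ the probabilities under the integral add up to one, so the sum is at most $\nu(\mathcal A_M)$. □

**What is it worth to observe the cash holdings?** A target is a fixed family $\mathcal T$ of default sets. Examples are the sets that spare a given group of banks, or those with at most ten members. Summing (7) over $F\in\mathcal T$ gives the following.

**Corollary 8.** *Under Assumptions 1 and 2, for every target $\mathcal T$,*
$$\mathbb P\big(F(\xi)\in\mathcal T\text{ for some }\xi\in\mathcal A_M\big)\le\Lambda_k(\lambda M)\,\sup_{\xi\in\mathcal A_M}\mathbb P\big(F(\xi)\in\mathcal T\big).$$

The left side is the success probability of a government with complete information. The supremum is that of a government that knows the network but only the law of the cash holdings.

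**The bound is sharp.**

**Proposition 9.** *For all $k\ge1$ and $\lambda,M>0$, the supremum of $\mathbb E|\mathcal F_M|$ over systems with $k$ core banks that satisfy Assumptions 1 and 2 equals $\Lambda_k(\lambda M)$.*

*Proof.* Fix $B>M$ and an integer $m$. Let all $y_i=s_i=0$, and let all $\gamma_i$ be exponential with rate $\lambda$. Each core bank owes $B/m$ to each of $m$ non-core banks of its own. Each of these owes $B/m$ to outside creditors.

With probability $(1-e^{-\lambda(B-M)})^k$, every core bank $c$ has $\gamma_c<B-M$ and so fails under every strategy. Condition on such values. A creditor $j$ of $c$ is then solvent exactly when
$$\xi_c\ge t_j:=B-\gamma_c-m\gamma_j .$$
The $t_j$ are independent, with density at least $(\lambda/m)e^{-\lambda B/m}$ on $(0,M]$.

Choose a subset $I$ of the core and one creditor $j_c$ of each $c\in I$, such that all $t_{j_c}>0$ and $\sum_{c\in I}t_{j_c}\le M$. Set $\xi_c=t_{j_c}$ on $I$ and $\xi_c=0$ elsewhere. Almost surely, different choices give different default sets. The expected number of choices is at least
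$$\sum_{I\subseteq\mathcal C}m^{|I|}\Big(\frac\lambda m e^{-\lambda B/m}\Big)^{|I|}\frac{M^{|I|}}{|I|!}=\Lambda_k\big(\lambda Me^{-\lambda B/m}\big).$$
Let $m\to\infty$ and then $B\to\infty$. □

**Remark 10.** It suffices that Assumption 2 hold conditionally on a common factor, so correlated shocks are allowed.

Laws with unbounded hazard rate can be truncated. Suppose that the hazard rate of each $\gamma_i$ is at most $\lambda$ up to its $(1-\eta/n)$-quantile. Replacing the tail beyond that quantile by an exponential tail of rate $\lambda$ restores (6), and changes $\gamma$ with probability at most $\eta$. The expectation bounds of Theorems 7 and 13 then hold for expectations restricted to an event of probability at least $1-\eta$.

For Gaussian cash holdings with nonnegative means and standard deviation $\sigma$, conditioned to be positive, one can take $\lambda=(1+\sqrt{2\log(n/\eta)})/\sigma$. For arbitrary densities bounded by $\phi$, one can take $\lambda=\phi n/\eta$.

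## 3.3 Problem solution

To compute an optimum we need convexity.

**Assumption 3.** *The schedule $g$ is convex, and $s_ig(1)\le py_i$ for all $i$.*

The second condition says that a complete fire sale would cover the largest run. Under Assumption 3, $\delta_i(x,z)=\frac{1-p}{p}(s_ig(x)-z)^+$ on $[1,\infty)\times\mathbb R_+$, and this function is convex.

**The sub-problem for a given default set.** Fix $F$. The variables are $\xi\in\mathcal A_M$ and $x$, with $0\le x_i\le1$ for $i\in F$ and $x_i\ge1$ for $i\notin F$. Let $\hat\Delta_i=(1-p)y_i$ for $i\in F$ and $\hat\Delta_i=\delta_i(x_i,\gamma_i+\xi_i)$ for $i\notin F$. Put
$$V_i:=y_i-\hat\Delta_i+\gamma_i+\xi_i+\sum_{j\in F}\ell_j\pi_{ji}x_j+\sum_{j\notin F}\ell_j\pi_{ji}.$$
The sub-problem is
$$\mathcal P^F:\quad\text{minimize }\sum_i\Big(\hat\Delta_i+d\xi_i+\big(V_i-D_i-(1+d)\xi_i\big)^-\Big)\quad\text{subject to }D_ix_i\le V_i\text{ for all }i .$$
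Each $\hat\Delta_i$ is convex and each $V_i$ is concave. So $\mathcal P^F$ is a convex program, and its feasible set is compact.

**Lemma 11.** *Under Assumptions 1 and 3, let $\mathcal G$ be any family of sets that contains $\mathcal F_M$. The best of the solutions of $\mathcal P^F$, $F\in\mathcal G$, solves Problem 4.*

*Proof.* If $(\xi,x)$ is feasible for $\mathcal P^F$, then $D_ix_i\le V_i\le D_i\Phi(x,\xi)_i$. So $x\le R(\xi)$ by (1). It follows that $\hat\Delta_i\ge\Delta_i(\xi)$ and $V_i\le D_iR_i(\xi)$, and the objective is at least $L(\xi)$. Conversely, for every $\xi\in\mathcal A_M$, the pair $(\xi,R(\xi))$ is feasible for $\mathcal P^{F(\xi)}$ with objective $L(\xi)$. □

**Listing the candidates.** Theorem 7 does not say how to find $\mathcal F_M$, and the strategies with a given default set need not form a convex set. We list a larger family instead.

Call $q\in\mathcal A_M$ a *base point* if its coordinates are multiples of $1/\lambda$, and let
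$$K_q:=\{\zeta\in[0,1/\lambda]^{\mathcal C}:q+\zeta\in\mathcal A_M\}.$$
The sets $q+K_q$ cover $\mathcal A_M$. For a list $\sigma=(i_1,\dots,i_r)$ of distinct banks, write $F_t=\{i_1,\dots,i_t\}$. Consider two conditions on a cash vector $z$:

(a) For all $t$, $T_{i_t}^{F_{t-1}}(z)<0$, and $T_j^{F_{t-1}}(z)\ge0$ for all $j\in F_r\setminus F_{t-1}$ with $j<i_t$.

(b) For all $t$, $T_j^{F_{t-1}}(z)\ge0$ for all $j\notin F_r$ with $j<i_t$.

Together they say that each $i_t$ is the lowest-numbered bank with negative margin given $F_{t-1}$. So *at any $z$, at most one list of each length satisfies both*. Condition (a) depends only on $z_{F_r}$.

We say that $\sigma$ is **retained at $q$** if (a) holds at $\gamma+q$ and (b) holds at $\gamma+q+\zeta$ for some $\zeta\in K_q$.

**Lemma 12.** *Under Assumption 1:*

*(i) Every initial segment of a list retained at $q$ is retained at $q$.*

*(ii) Every $F\in\mathcal F_M$ is the set of entries of a list retained at some base point.*

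*(iii) If Assumption 2 also holds, the expected number of pairs $(q,\sigma)$ with $\sigma$ retained at $q$ is at most $(n+1)\Lambda_k(e\lambda M)$.*

*Proof.* (i) Shortening the list deletes some inequalities and moves others from (a) to (b). The moved inequalities hold at $\gamma+q$, hence also at $\gamma+q+\zeta$.

(ii) Let $F=F(\xi)$ with $\xi=q+\zeta$ and $\zeta\in K_q$. Build a list by repeatedly appending the lowest-numbered unlisted bank *of $F$* that has negative margin at $\gamma+q$, given the banks already listed.

This exhausts $F$. Indeed, $F$ is a cascade at $\gamma+\xi$, hence at $\gamma+q$; fix an order that shows this. Suppose that the current set $F_t$ is not all of $F$, and take the first bank in that order outside $F_t$. Its predecessors lie in $F_t$, and $F_t$ is a cascade at $\gamma+q$. By Lemma 3(i), its margin given $F_t$ is negative.

The completed list satisfies (a) at $\gamma+q$ by construction. For $j\notin F$, Lemma 3 gives $T_j^{F_{t-1}}(\gamma+\xi)\ge T_j^F(\gamma+\xi)\ge0$, which is (b).

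(iii) Fix $q$ and $\sigma$, and put $F=F_r$. Condition on a value of $\gamma_F$ for which (a) holds at $\gamma+q$. For $j\notin F$, let
$$h_j:=\max_{t:\ j<i_t}\big\{-(QP^{F_{t-1}}(\gamma+q))_j\big\},$$
with $\max\emptyset=-\infty$. Define $E_\zeta$ as in Lemma 6, with $A=A^F$ and with $\gamma+q$ in place of $\gamma$. This shift preserves (6).

By (4) and (5), condition (b) at $\gamma+q+\zeta$ implies $E_\zeta$. Moreover, $E_0$ is exactly condition (b) at $\gamma+q$. Applying both parts of Lemma 6 and averaging over $\gamma_F$, we get
$$\mathbb P(\sigma\text{ is retained at }q)\le\mathbb P\big(\text{(a) and (b) hold at }\gamma+q\big)\int_{K_q}e^{\lambda|\zeta|}\,\nu(d\zeta).$$
The probabilities on the right sum to at most one over the lists of each length $r\in\{0,\dots,n\}$.

It remains to sum the integrals over $q$. Their sum is $\mu^{\otimes k}(\mathcal A_M)$, where $\mu$ is the sum of the translates by $0,1/\lambda,2/\lambda,\dots$ of the measure
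$$\mathrm{Dirac}_0+\lambda e^{\lambda t}\mathbf 1_{[0,1/\lambda]}(t)\,dt .$$
If $\lambda t=m+u$ with $m$ an integer and $0\le u<1$, then
$$\mu([0,t])=me+e^u\le1+e\lambda t .$$
Every nonempty section of $\mathcal A_M$ along a coordinate is an interval $[0,t]$. We may therefore replace the factors $\mu$, one at a time, by $\mathrm{Dirac}_0+e\lambda\,dt$. This gives $\mu^{\otimes k}(\mathcal A_M)\le\Lambda_k(e\lambda M)$. □

Our second main result follows.

**Theorem 13.** *Under Assumptions 1 and 3, the following procedure solves Problem 4 for every $\gamma$.*

1. *At each base point, start from the empty list and generate all retained lists by appending one bank at a time.*
2. *For each retained list, solve $\mathcal P^F$, where $F$ is its set of entries.*
3. *Return the best solution.*

*Under Assumption 2, the expected number of convex programs solved is $O(n^2\Lambda_k(e\lambda M))$, with an absolute constant. Each program has polynomially many variables and constraints in $n$.*

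*Proof.* Correctness follows from Lemma 11 and Lemma 12(i) and (ii).

At each base point, $n$ one-dimensional convex programs give the values $H_i(\gamma_i+q_i)$. Condition (a) is then checked by linear algebra. For condition (b), write $z=\gamma+q+\zeta$. We ask whether there are $\zeta\in K_q$ and $x_j\ge1$ such that
$$D_jx_j+\delta_j(x_j,z_j)\le y_j+z_j+(QP^{F_{t-1}}(z))_j$$
for all pairs $(j,t)$ that occur in (b). This is a convex feasibility problem.

Each retained list thus requires at most $n$ extension tests and one sub-problem. The empty list is retained at every base point, so the one-dimensional programs can be charged to it. Lemma 12(iii) completes the proof. □

## 3.4 The worst case

By (1), $F(\xi)$ shrinks as $\xi$ grows. With one core bank, therefore, $|\mathcal F_M|\le n+1$. A second core bank changes this.

**Theorem 14.** *Fix rational numbers $p\in(0,1)$ and $d\ge0$, and an integer $c\ge1$. Consider acyclic networks with two core banks, no unstable debt, and deterministic rational data written in binary.*

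*(i) For every even $n\ge4$, there is such a network with $|\mathcal F_M|\ge2^{n/2-1}$.*

*(ii) It is NP-hard to decide whether some admissible strategy keeps a given bank solvent.*

*(iii) It is NP-hard to approximate the value of Problem 4 within a factor $2^{n^c}$.*

The proof, in Appendix B, makes the network read a truth assignment from the binary digits of the two infusions. It uses exponentially large balance sheet entries. Digit extraction by threshold units is a known device for neural networks, see Bartlett et al. (1998). Allman et al. (2022) found a similar jump from one to two parameters for monotone minimum cuts.

# 4 Conclusions

Restricting infusions to a few core banks does not by itself make optimal intervention tractable, since failed core banks transmit the money to the rest of the network. Noise in the cash holdings does limit the government's choices. Under Assumptions 1 and 2, the largest possible expected number of attainable default sets is $\Lambda_k(\lambda M)$. Under Assumption 3 as well, the same polynomial, evaluated at $e\lambda M$, bounds the expected work of an exact method up to a polynomial factor.

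The parameter $\lambda$ is set by the bank with the least noise, and the bound is large when the budget far exceeds that noise. Our proofs also rely on proportional repayment, a fixed fire-sale price and the largest equilibrium. We do not know whether a bound free of $n$ holds with seniority classes or endogenous prices.

# A Proof of Lemma 6

**Step 1: one shift.** Let $X$ have independent coordinates that satisfy (6). Let $U$ be a closed set with $U+v\subseteq U$ for all $v\ge0$. Then
$$\mathbb P(X+v\in U)\le e^{\lambda|v|}\,\mathbb P(X\in U)\qquad(v\ge0).\tag{8}$$
To see this, shift one coordinate at a time and condition on the others. The section of $U$ is empty, the whole line, or a half-line $[t,\infty)$, so (6) applies. This is a one-sided form of the inequality behind the Laplace mechanism of Dwork et al. (2006).

By (2), $H_j$ is an increasing bijection of $\mathbb R$ with a $1$-Lipschitz inverse. Hence $H_j(\gamma_j+a)$ also satisfies (6), for every constant $a$.

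Let $Z\subset\mathbb R_+^{\mathcal C}$ be finite, let $\varepsilon>0$, and let $e_c$ be the unit vector of $c\in\mathcal C$. We claim that
$$\mathbb P\Big(\bigcup_{\xi\in Z}E_{\xi+\varepsilon e_c}\Big)\le e^{\lambda\varepsilon}\,\mathbb P\Big(\bigcup_{\xi\in Z}E_\xi\Big)\tag{9}$$
in each of the following two cases.

- *The bank $c$ is not in $F$.* Apply (8) with $X=\gamma_{F^c}$ and $v=\varepsilon e_c$.
- *The bank $c$ is in $F$, and all points of $Z$ agree outside $F$.* Apply (8) with $X_j=H_j(\gamma_j+\xi_j)$ for $j\notin F$, which does not depend on $\xi\in Z$. Take for $v$ the column $c$ of $\varepsilon A$, so that $|v|\le\varepsilon$.

If $Z$ is a single point, one of the two cases always applies. This proves (i).

**Step 2: a grid.** Let $K_\varepsilon$ be the finite set of points of $K$ whose coordinates are multiples of $\varepsilon$. Order the coordinates so that those outside $F$ come first. For a sequence $\alpha$ of at most $k$ multiples of $\varepsilon$, let $W(\alpha)$ be the union of the events $E_{\xi+\varepsilon\mathbf 1}$ over all $\xi\in K_\varepsilon$ that begin with $\alpha$.

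Suppose that $\alpha$ has length less than $k$, and let $c$ be the next coordinate. For $t\in\{\varepsilon,2\varepsilon,\dots\}$, let $W^-(\alpha,t)$ be the union of the events $E_{\xi-\varepsilon e_c+\varepsilon\mathbf 1}$ over all $\xi\in K_\varepsilon$ that begin with $(\alpha,t)$. Since $K$ is a down-set and $E_\xi$ increases with $\xi$,
$$W^-(\alpha,t)\subseteq W(\alpha,t-\varepsilon)\cap W(\alpha,t).$$
If $c\in F$, all coordinates outside $F$ are already fixed by $\alpha$. So (9) applies whether or not $c\in F$, and gives $\mathbb P(W^-(\alpha,t))\ge e^{-\lambda\varepsilon}\,\mathbb P(W(\alpha,t))$. Therefore
$$\mathbb P\big(W(\alpha,t)\setminus W(\alpha,t-\varepsilon)\big)\le\lambda\varepsilon\,\mathbb P(W(\alpha,t)).$$
Since $W(\alpha)=\bigcup_tW(\alpha,t)$, it follows that
$$\mathbb P(W(\alpha))\le\mathbb P(W(\alpha,0))+\lambda\varepsilon\sum_{t>0}\mathbb P(W(\alpha,t)).$$
Iterating over the $k$ coordinates, we obtain
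$$\mathbb P\Big(\bigcup_{\xi\in K_\varepsilon}E_{\xi+\varepsilon\mathbf 1}\Big)\le\sum_{\xi\in K_\varepsilon}(\lambda\varepsilon)^{j(\xi)}\,\mathbb P(E_{\xi+\varepsilon\mathbf 1}),\tag{10}$$
where $j(\xi)$ is the number of positive coordinates of $\xi$.

**Step 3: the limit.** Rounding a point of $K$ down to the grid gives a point of $K_\varepsilon$. So the union in (10) contains $\bigcup_{\xi\in K}E_\xi$.

For $\xi\in K_\varepsilon$, the boxes $\prod_c\big((\xi_c-\varepsilon,\xi_c]\cap\mathbb R_+\big)$ are disjoint subsets of $K$, of $\nu$-measure $(\lambda\varepsilon)^{j(\xi)}$. For $\xi'$ in the box of $\xi$, part (i) gives $\mathbb P(E_{\xi+\varepsilon\mathbf 1})\le e^{2k\lambda\varepsilon}\,\mathbb P(E_{\xi'})$. The right side of (10) is therefore at most
$$e^{2k\lambda\varepsilon}\int_K\mathbb P(E_\xi)\,\nu(d\xi).$$
Letting $\varepsilon\to0$ proves (ii). □

# B Proof of Theorem 14

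Take a formula in conjunctive normal form with variables indexed by $0,\dots,m-1$ and with $m'\ge1$ clauses. All banks have $\gamma_i=s_i=0$. A bank is then solvent exactly when its illiquid asset, infusion and interbank receipts together cover its debt.

**The core.** Set $M=m(2^m-1)$. The two core banks, labelled $+$ and $-$, have no assets. Bank $\pm$ owes $M/m$ to each of the *literal banks* $v_0^\pm,\dots,v_{m-1}^\pm$. Each of these receives $t^\pm:=\xi_\pm/m$ from the core. The budget constraint reads $t^++t^-\le2^m-1$.

**The gates.** The gates are the literal banks, one bank for each clause, and an output bank $o$. We assign weights $w(u,v)$ and thresholds $\tau_v$ as follows. All other weights are zero.

- For literal banks, $w(v_q^\mp,v_r^\pm)=2^q$ whenever $q>r$. Both $v_r^+$ and $v_r^-$ have threshold $\tau_r:=\sum_{q=r}^{m-1}2^q=2^m-2^r$.
- A clause bank has threshold $1$ and weight $1$ from each of its literals. Here $v_r^+$ stands for variable $r$ and $v_r^-$ for its negation.
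- The output bank has threshold $m'$ and weight $1$ from each clause bank.

Gate $u$ owes $w(u,v)/(1-p)$ to gate $v$. This network is acyclic. Let $W$ be the sum of these debts, and put
$$\theta_v:=\tau_v-\frac14+\frac p{1-p}\sum_uw(u,v),\qquad\Theta:=\max_v\theta_v .$$
Every gate other than $o$ has the same total debt, an integer $\bar D>\max\{4W\Theta,W,\Theta\}$. The debt $D_o>\Theta$ is chosen below. Debt not owed to gates is owed to outside creditors. Finally, $y_v:=D_v-\theta_v$.

Gate $v$ is solvent exactly when its receipts $a_v$ are at least $\theta_v$. If a gate $v\ne o$ fails, its recovery rate is $p+(a_v-p\theta_v)/\bar D$, which is within $\Theta/\bar D$ of $p$.

Let $b_v=1$ if $v$ is solvent and $b_v=0$ otherwise. Let $I_v:=\sum_uw(u,v)b_u$, plus $t^\pm$ if $v=v_r^\pm$. Then
$$\big|a_v-\theta_v-(I_v-\tau_v+\tfrac14)\big|\le W\Theta/\bar D<\tfrac14 ,$$
and so
$$I_v\ge\tau_v\ \Longrightarrow\ b_v=1\ \Longrightarrow\ I_v>\tau_v-\tfrac12.\tag{11}$$

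**Opposite literals are never both solvent.** Otherwise, let $r$ be the largest index for which both are solvent. By (11), $I_{v_r^+}+I_{v_r^-}>2\tau_r-1$. For each $q>r$, at most one of $v_q^+$ and $v_q^-$ is solvent. Hence
$$I_{v_r^+}+I_{v_r^-}\le2^m-1+\sum_{q>r}2^q=2\tau_r-1,$$
a contradiction.

**Every assignment is attainable.** Given $\beta\in\{0,1\}^m$, choose $t^+=\sum_q\beta_q2^q$ and $t^-=\sum_q(1-\beta_q)2^q$. We show by downward induction on $r$ that the true literals are solvent. If $\beta_r=1$, then
$$I_{v_r^+}\ge t^++\sum_{q>r}(1-\beta_q)2^q\ge\tau_r ,$$
so $v_r^+$ is solvent by (11). The case $\beta_r=0$ is symmetric. By the previous paragraph, the false literals fail.

This gives $2^m$ default sets. The argument does not use the clause and output banks. Omitting them leaves $n=2m+2$ banks and proves (i).

**Hardness.** By (11), a clause bank is solvent exactly when one of its literals is. Likewise, $o$ is solvent exactly when all clause banks are. Thus some admissible strategy keeps $o$ solvent if and only if the formula is satisfiable. This proves (ii).

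If $o$ fails, then $L\ge(1-p)(D_o-\theta_o)$. If $o$ is solvent, it contributes nothing to $L$. Every other bank has $\Delta_i\le D_i$ and $C_i^-\le D_i+(1+d)\xi_i$, so in that case
$$L\le L_0:=2\sum_{i\ne o}D_i+(1+2d)M .$$
Choose $D_o>\Theta$ with $(1-p)(D_o-\theta_o)>2^{n^c}L_0$. All the data have polynomially many digits, and an approximation within a factor $2^{n^c}$ decides satisfiability. This proves (iii). □
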